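\documentclass[journal,onecolumn]{IEEEtran}

\usepackage{amssymb}
\usepackage{amsmath}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\newtheorem{assumption}{Assumption}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\tr}{\operatorname{tr}}

\begin{document}

\title{Optimal Dynamic Regret for Online Distributed Zeroth-Order Optimization at Every Order of Smoothness}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper determines how well a multi-agent network can track the minimizer of a time-varying convex function from noisy function values. The objective is H\"older smooth of order $\epsilon\geq1$, the digraph is time-varying, and the noises may be heavy-tailed, correlated, and of non-zero mean. We prove that, over $T$ rounds and for minimizers of path length $\Xi_T$, the minimax dynamic regret is of order
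$\sqrt T+T^{\frac{\epsilon+1}{2\epsilon+1}}\Xi_T^{\frac{\epsilon}{2\epsilon+1}}$,
up to logarithms and a polynomial in the dimension. The exponent is better than that of the usual kernel gradient bound for every $\epsilon$, and better than those obtained from convex bandit methods for every $\epsilon>2$. It is attained with high probability by a polynomial-time distributed Newton algorithm, which uses one function value per agent per round and does not know $\Xi_T$. The same rate holds against arbitrary comparator sequences. Against the minimizers, the leading term also has the optimal dependence on the noise level and the number of agents, and it does not depend on the graph. Finally, a target tracking example gives the matching lower bound.
\end{abstract}

\section{Introduction}

\IEEEPARstart{O}{nline} distributed optimization models a group of agents that must keep a common decision near the minimizer of a changing objective, as in target tracking by a sensor network \cite{SJ}. Performance is measured by the dynamic regret, and difficulty by the path length $\Xi_T$ of the benchmark sequence. With gradient feedback, the optimal regret against sequences of that path length is of order $\sqrt{T(1+\Xi_T)}$ \cite{Zink}, \cite{ZLZ}. It is convenient to write such bounds as $T(\Xi_T/T)^a$ and to call $a$ the tracking exponent. Thus gradients give $a=1/2$.

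When only noisy function values are available, one hopes to recover part of this exponent from the smoothness of the objective. Kernel estimators of the gradient were introduced for static problems in \cite{PT} and were studied online in \cite{BP}. Their randomization also cancels noises of non-zero mean \cite{Gran}, including in networks \cite{APT}. Qin and Lu \cite{QL} combined them with clipping and mirror descent and proved a high probability bound on the dynamic regret over time-varying digraphs. With the best choice of parameters, that bound has exponent $1/4$, whatever the H\"older order $\epsilon$ is. Moreover, the noise in \cite{QL} is added after the division by the probing radius $\gamma$, so shrinking $\gamma$ does not amplify it. If the noise acts on the function values, a kernel estimator has bias $\gamma^{\epsilon-1}$ and standard deviation $1/\gamma$. Inserting these in the analysis of \cite{Zink} gives the exponent $\frac{\epsilon-1}{2\epsilon}$, the analogue of the static rate in \cite{BP}.

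A second line of work exploits convexity instead of smoothness. Polynomial-time convex bandit algorithms attain static regret of order $\sqrt T$ up to logarithms \cite{BLE}, and the most efficient of them are Newton methods with Gaussian exploration \cite{LG}, \cite{Fok}, \cite{Bak}. For moving comparators, the exponent $1/4$ of \cite{ZWZZ} was raised to $1/3$ in \cite{Liu}, by a centralized algorithm that does not run in polynomial time. That argument rounds the comparator to a piecewise constant sequence. Rounding to accuracy $h$ costs $h^2$ per round even for quadratic objectives, so this route does not lead beyond the exponent $2/5$. Neither line of work settles how much higher-order smoothness is worth for tracking.

In this paper, we show that the optimal exponent is
\[
a=\frac{\epsilon}{2\epsilon+1}\qquad\text{for every }\epsilon\geq1 .
\]
For example, when $\epsilon=3$, the kernel bound and \cite{Liu} both give $1/3$, whereas the optimum is $3/7$. With $n$ agents and noise level $\sigma\geq1$, the leading term is $T(\sigma^2\Xi_T/(nT))^{\epsilon/(2\epsilon+1)}$. The upper bound holds over time-varying digraphs under adverse noises with only a second moment. The lower bound holds for a central processor under independent Gaussian noises. Hence neither the graph nor the mean, correlation or tails of the noises affect the leading term. As in \cite{BP}, \cite{QL}, regret is measured at the decisions, and the probes may lie in a neighborhood of the constraint set.

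The main obstacle is that a higher-order kernel takes negative values, so smoothing with it destroys the convexity that Newton methods need. We prove that the smoothed function nevertheless satisfies a second-order convexity inequality whose error is $\gamma^\epsilon$, the error in its \emph{values}, and not $\gamma^{\epsilon-1}$, the error in its gradient (Lemmas \ref{le:poly} and \ref{le:key}). We then design a Newton step and a potential that use this inequality while the comparator moves (Lemma \ref{le:step}). The Gaussian Newton framework, and inequalities of this type for positive smoothing, come from \cite{LG}, \cite{Fok}, \cite{Bak}. We also borrow the rank-one update of \cite{HAK}, the dyadic intervals of \cite{DGS}, the tilted weights of \cite{EK}, clipping \cite{GDG}, \cite{QL}, gossip in blocks \cite{Wan}, and the idea that negative regret pays for a restart \cite{BLE}.

\emph{\textbf{Notations}}. The symbol $\|\cdot\|$ is the Euclidean norm of a vector, the Frobenius norm of a matrix, or the Euclidean norm of a tuple of these. We write $\|x\|_M^2=x^\top Mx$, and $I$ is the identity matrix. The vectors $Z,Z'$ are independent standard Gaussians in $\R^m$. For $\Omega\subset\R^m$, $\Omega_s$ is the set of points within distance $s$ of $\Omega$. A dyadic interval is a set $\{l2^j+1,\dots,(l+1)2^j\}$ with integers $l,j\geq0$, and a prefix is a nonempty initial segment. We write $x\lesssim y$ for $x\leq Cy$, where $C$ depends only on the numbers $q$ and $B$ introduced below.

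\section{Problem formulation}

\subsection{Graph theory}

The agents $\mathcal V=\{1,\dots,n\}$ communicate over a deterministic sequence of digraphs $\mathcal G(t)$ with weight matrices $A(t)=(a_{ij}(t))$. At time $t$, agent $i$ hears from $\mathcal N_i(t)=\{j:a_{ij}(t)>0\}$.

\begin{assumption}\label{as1}
Each $A(t)$ is doubly stochastic with positive diagonal, and the positive weights are bounded below by a positive constant. For some $U$, the union of any $U$ consecutive graphs is strongly connected.
\end{assumption}

\begin{lemma}[\cite{NO}]\label{le:mix}
Under Assumption \ref{as1}, there are $\mathcal C\geq1$ and $\lambda\in(0,1)$ such that $|[A(t)\cdots A(s)]_{ij}-1/n|\leq\mathcal C\lambda^{t-s}$ for all $i,j$ and $t\geq s$.
\end{lemma}

The graph enters our results only through an even integer $\tau\geq2$ such that
\begin{equation}\label{tau}
\mathcal C\lambda^{\tau/2-1}\leq(nT)^{-3}.
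\end{equation}
One can take $\tau=\mathcal O(\ln(2\mathcal CnT)/(1-\lambda))$.

\subsection{Distributed optimization}

At times $t=1,\dots,T$, the agents face the problem
\[
\min_{x\in\Omega}f^t(x),\qquad f^t=\frac1n\sum_{i=1}^nf_i^t ,
\]
where the functions are fixed in advance and unknown. Agent $i$ first commits to a decision $x_i(t)\in\Omega$. It then draws a probe $z_i(t)\in\Omega_1$ and observes the single number
\[
y_i(t)=f_i^t(z_i(t))+\xi_i(t).
\]

\begin{assumption}\label{as2}
The set $\Omega\subset\R^m$ is convex and compact, with diameter at most $B$. Each $f_i^t:\Omega_1\to[-1,1]$ is measurable, and each $f^t$ is convex on $\Omega_1$.
\end{assumption}

\begin{assumption}\label{as3}
There are $\epsilon\geq1$ and $H>0$ with the following property. For all $t$ and $y\in\Omega_1$, some polynomial $p$ of degree less than $\epsilon$ satisfies $|f^t(x)-p(x)|\leq H\|x-y\|^\epsilon$ for all $x\in\Omega_1$.
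\end{assumption}

\begin{assumption}\label{as4}
Conditionally on the history before time $t$, the vector $(\xi_1(t),\dots,\xi_n(t))$ is independent of the random draws made by the agents at time $t$, and each $\xi_i(t)$ has second moment at most $\sigma^2$, where $\sigma\geq1$.
\end{assumption}

The margin $1$ and the range $[-1,1]$ in Assumption \ref{as2} are choices of units. By convexity, $f^t$ is $2$-Lipschitz on $\Omega$ and $4$-Lipschitz on $\Omega_{1/2}$. Assumption \ref{as3} is the H\"older condition of \cite{QL} when $p$ is the Taylor polynomial. The local functions need not be convex or smooth. The noises may depend on the past and on each other, and their means may be non-zero.

Let $x^*(t)$ minimize $f^t$ over $\Omega$. The dynamic regret and the path length are
\[
\mathcal R_i^d(T)=\sum_{t=1}^T\big(f^t(x_i(t))-f^t(x^*(t))\big),\qquad \Xi_T=\sum_{t=1}^{T-1}\|x^*(t+1)-x^*(t)\|.
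\]
More generally, for $u=(u(1),\dots,u(T))\in\Omega^T$, let
\[
\mathcal R_i(u)=\sum_{t=1}^T\big(f^t(x_i(t))-f^t(u(t))\big),\quad
P=\sum_{t=1}^{T-1}\|u(t+1)-u(t)\|,\quad
D=\sum_{t=1}^T\big(f^t(u(t))-f^t(x^*(t))\big).
\]
Always $0\leq D\leq2T$, and $D=0$ for $u=x^*$.

\subsection{Algorithm design}

The agents know $\Omega,n,T,\sigma,\tau$, a confidence level $\delta\in(0,1)$, and an integer $q\geq\epsilon$. They do not know $\epsilon$, $H$ or any path length. Put
\[
L=\ln\frac{3mnT}{\delta},\qquad \rho=C_2mL^6,\qquad \kappa=C_1\rho L^4,\qquad R=\sqrt m+\sqrt{8\ln T},\qquad r=\frac1{2(q+1)R},
\]
\[
v=4^{q+3}(q+1)(2+\log_2T)^3\,\frac{m^2\sigma^2}{n\tau}.
\]
Here $C_1,C_2$, and $C_3$ below, are large constants that depend only on $q$ and $B$. We assume $T\geq\max\{\tau,2C_3\}$, since otherwise our upper bounds follow from $\mathcal R_i(u)\leq2T$.

Time is divided into epochs of $\tau$ rounds, and decisions in a final incomplete epoch are arbitrary. Two copies of Algorithm 1 serve the odd and the even epochs. Each copy communicates while the other one probes. We describe one copy and number its epochs $k=1,\dots,K$.

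An \emph{expert} is a triple $e=(\cI,\gamma,\alpha)$. Here $\cI\subseteq\{1,\dots,K\}$ is a dyadic interval, the bandwidth is $\gamma=r2^{-j}$ for an integer $1\leq j\leq2+\log_2T$, and the clipping level $\alpha\in[C_3,T]$ is a power of $2$. The step size of the expert is $\eta=1/(\rho\alpha)$. The experts with $k\in\cI$ form the active set $\mathcal A_k$, so $|\mathcal A_k|\leq(2+\log_2T)^3$. An expert stores a weight $W>0$, a point $\mu\in\Omega$, and a symmetric matrix $M$ with $r^{-2}I\preceq M\preceq\gamma^{-2}I$. We attach the subscript $e$ only when needed. For $j=1,\dots,q$, define
\[
S=M^{-1}-\gamma^2I,\quad J=I-\gamma^2M,\quad \Sigma_j=S+j^2\gamma^2I,\quad N_j=(M\Sigma_j)^{-1/2},\quad \nu_j=(-1)^{j+1}\binom qj .
\]
These matrices commute, and $0\preceq S\preceq r^2I$, $0\preceq J\preceq I$, $0\preceq N_j\preceq I$. Let $x_k$ be the decision in epoch $k$. The candidate probes and their kernels are
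\[
X_0=x_k,\quad \mathcal K_0=(1,0,0),\qquad X_j=\mu+\Sigma_j^{1/2}Z,\quad \mathcal K_j=\nu_j\big(0,\;N_jZ,\;N_j(ZZ^\top-I)N_j\big).
\]
For a function $f$ on $\Omega_1$, let $f^\circ$ equal $f-f(\mu)$ on $\Omega_1$ and $0$ elsewhere. The expert estimates
\begin{equation}\label{theta}
\theta(f)=(d,g,Q)=\sum_{j=0}^q\E\big[f^\circ(X_j)\mathcal K_j\big]\in\R\times\R^m\times\R^{m\times m}.
\end{equation}

\noindent\rule{\linewidth}{1pt}\\
\emph{Algorithm 1: online distributed higher-order kernel Newton method}\\[-1ex]
\rule{\linewidth}{0.5pt}

\noindent\textbf{Initialization:} Every expert has $W=1$, $M=r^{-2}I$, and $\mu$ equal to a common point of $\Omega$.

\noindent\textbf{Iteration:} For $k=1,\dots,K$, each agent $i$ performs the following steps.

\textbullet~\emph{Decide.} Throughout the epoch, use $x_i(t)=x_k=\sum_{e\in\mathcal A_k}W_e\eta_e\mu_e\big/\sum_{e\in\mathcal A_k}W_e\eta_e$.

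\textbullet~\emph{Probe.} In each round, draw $Z$, and draw $e\in\mathcal A_k$, $j\in\{0,\dots,q\}$ and $s\in\{-1,1\}$ uniformly. All draws are private and independent. Form $X_j$ for expert $e$. If $X_j\in\Omega_1$, probe $X_j$ when $s=1$ and $\mu_e$ when $s=-1$, and record
\begin{equation}\label{record}
2(q+1)|\mathcal A_k|\,s\,y_i(t)\,\mathcal K_j
\end{equation}
for expert $e$ and zero for the other experts. If $X_j\notin\Omega_1$, record zero for all experts. At the end of the epoch, average the $\tau$ records of each active expert.

\textbullet~\emph{Communicate.} For $\tau/2$ rounds, mix these averages with the weights $a_{ij}(t)$. For $\tau/2$ further rounds, replace each coordinate by its maximum over $\mathcal N_i(t)$. Call the result for a given expert $\widehat\theta$.

\textbullet~\emph{Clip and update.} For each active expert, set $\widetilde\theta=(\widetilde d,\widetilde g,\widetilde Q)=\min\{1,\alpha/\|\widehat\theta\|\}\,\widehat\theta$ and
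\begin{align}
E&=\big(3\eta\widetilde Q+2\eta^2\widetilde g\widetilde g^\top\big)/\kappa,\qquad M'=M^{1/2}(I+E)M^{1/2},\label{upM}\\
\mu^+&=\operatorname*{argmin}_{x\in\Omega}\big\{\eta\langle M^{1/2}\widetilde g,x\rangle+\tfrac12\|x-\mu\|_{M'}^2\big\},\label{upmu}\\
W^+&=W\exp\big(\eta\widetilde d-\eta^2\widetilde d^{\,2}-4\eta v/\alpha\big).\label{upW}
\end{align}
Obtain $M^+$ by projecting the eigenvalues of $M'$ onto $[r^{-2},\gamma^{-2}]$. The new state is $(W^+,\mu^+,M^+)$.\\[-1ex]
\rule{\linewidth}{1pt}

Since $\eta\|\widetilde\theta\|\leq1/\rho$, we have $\|E\|\leq1/2$, so $M'$ is positive definite. A message contains $\mathcal O(m^2\log^3T)$ numbers. In each epoch, an active expert needs one eigendecomposition and one convex quadratic minimization over $\Omega$.

\begin{remark}
The covariance $M^{-1}=S+\gamma^2I$ has two parts. The part $S$ is an ordinary Gaussian smoothing. It stays wide in flat directions, which keeps the variance low, and its bias is paid for by the growth of $M$. The part $\gamma^2I$ never shrinks, which allows the comparator to move. Its bias is cancelled up to order $\gamma^\epsilon$ by the signed weights $\nu_j$.
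\end{remark}

\section{Main results}

We first state the upper and lower bounds.

\begin{theorem}\label{th1}
Under Assumptions \ref{as1}--\ref{as4}, Algorithm 1 has the following property with probability at least $1-\delta$. For all $i\in\mathcal V$, $u\in\Omega^T$ and $h\in[1/T,1]$,
\begin{equation}\label{main}
\mathcal R_i(u)\lesssim m^{7/2}L^{19}\left[\sqrt{\Big(\frac{\sigma^2T}{n}+\tau D+\tau h^2T\Big)\Big(1+\frac Ph\Big)}+\tau\Big(1+\frac Ph\Big)+HTh^\epsilon\right].
\end{equation}
\end{theorem}

\begin{corollary}\label{co1}
On the same event,
\begin{equation}\label{rate}
\mathcal R_i^d(T)\lesssim(1+H)\,m^{7/2}L^{19}\left[\sigma\sqrt{\frac Tn}+T\Big(\frac{\sigma^2\Xi_T}{nT}\Big)^{\frac{\epsilon}{2\epsilon+1}}+\sqrt{\tau T(1+\Xi_T)}\right].
\end{equation}
The last term can be deleted when $(1+\Xi_T)/T$ is below a threshold that depends only on $n,\tau,\sigma,\epsilon$. For every $u\in\Omega^T$, the bound (\ref{rate}) also holds for $\mathcal R_i(u)$, with $\Xi_T$ replaced by $P$ and $\sigma^2/n$ by $\sigma^2/n+\tau$.
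\end{corollary}

\begin{theorem}\label{th2}
Let $\Omega$ be the unit ball of $\R^m$, let $\epsilon\geq1$, $H>0$, $\Xi\geq0$, and let the noises be independent $\mathcal N(0,\sigma^2)$ variables. Consider any algorithm in which each agent observes $p$ function values per round and all observations are shared at once. There are functions satisfying Assumptions \ref{as2} and \ref{as3}, with unique minimizers and $\Xi_T\leq\Xi$, such that
\[
\E\big[\mathcal R_1^d(T)\big]\geq c\min\left\{T,\;\sigma\sqrt{\frac T{np}}+T\Big(\frac{\sigma^2\Xi}{npT}\Big)^{\frac{\epsilon}{2\epsilon+1}}\right\},
\]
where $c>0$ depends only on $\epsilon$ and $H$.
\end{theorem}

Taking $\delta=1/T$ turns (\ref{rate}) into a bound in expectation. Its first two terms are therefore optimal in $T$, $\Xi_T$, $n$ and $\sigma\geq1$ simultaneously, up to logarithms and the trivial cap $2T$. Using $p=2m$ values per round, as coordinate differences do, cannot improve the exponent. We have not optimized the powers of $m$ and $L$.

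The proof of Theorem \ref{th1} rests on six lemmas. The implied constants in these lemmas do not depend on $C_2$ or $C_3$, so those two can be chosen last. Fix one copy of the algorithm. Let $F_k$ be the average of $f^t$ over its $k$-th epoch, and let $\E_k$ be the expectation given the history before that epoch. The function $F_k$ inherits the convexity, bound and H\"older property of the $f^t$.

We begin with the estimation error.

\begin{lemma}\label{le:est}
All agents hold the same states at all times. Fix an expert $(\cI,\gamma,\alpha)$, and put $\theta_k=\theta(F_k)$ and $\zeta_k=\widetilde\theta_k-\theta_k$ for $k\in\cI$. Then
\begin{equation}\label{moments}
\|\theta_k\|\lesssim1,\qquad \|\zeta_k\|\leq2\alpha,\qquad \|\E_k\zeta_k\|\leq2v/\alpha,\qquad \E_k\|\zeta_k\|^2\leq4v .
\end{equation}
Let $p_k$ be determined before epoch $k$, with $\|p_k\|\leq1$. With probability at least $1-\delta/(16T)$, every prefix $\cI'$ of $\cI$ satisfies
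\begin{equation}\label{conc}
\sum_{k\in\cI'}\Big(\frac{\langle p_k,\zeta_k\rangle}{\alpha}+\frac{\|\zeta_k\|^2}{\alpha^2}\Big)\lesssim L+\frac{|\cI'|v}{\alpha^2}.
\end{equation}
\end{lemma}

\begin{IEEEproof}
By (\ref{tau}), a product of $\tau/2$ consecutive weight matrices has positive entries. Each maximum therefore reaches every agent, and the states agree by induction.

Bessel's inequality gives, for any square integrable $\phi$,
\begin{equation}\label{bessel}
\|\E[\phi(Z)Z]\|^2+\tfrac12\|\E[\phi(Z)(ZZ^\top-I)]\|^2\leq\E[\phi(Z)^2].
\end{equation}
Since $|F_k^\circ|\leq2$, we get $\|\theta_k\|\lesssim1$. For large $C_3$, it follows that $\|\theta_k\|\leq\alpha/2$ and $\|\zeta_k\|\leq2\alpha$.

Condition on the history before round $t$ and on all noises of that round. The records of different agents are then independent. Averaging (\ref{record}) over the sign $s$ cancels the noise, so the record of agent $i$ has mean $\theta(f_i^t)$. Hence the $n\tau$ centered records of the epoch are uncorrelated under $\E_k$. We have $y_i(t)^2\leq2+2\xi_i(t)^2$ and $\sum_j\E\|\mathcal K_j\|^2\leq4^{q+1}m^2$, so each record has second moment at most $n\tau v$. The exact average $\bar\theta$ of the records thus satisfies $\E_k\bar\theta=\theta_k$ and $\E_k\|\bar\theta-\theta_k\|^2\leq v$.

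After mixing, each coordinate differs from that of $\bar\theta$ by at most $(nT)^{-3}$ times the sum of the absolute values of its $n$ initial values. Taking maxima preserves this bound. Using $\tau,\alpha\leq T$ and $v\geq1/(nT)$, we obtain
\[
\big(\E_k\|\widehat\theta-\bar\theta\|^2\big)^{1/2}\leq(nT)^{-3}n\sqrt{n\tau v}\leq\min\{\sqrt v,\;v/\alpha\}.
\]
Clipping is nonexpansive and fixes $\theta_k$, so $\E_k\|\zeta_k\|^2\leq4v$. It moves $\bar\theta$ by at most $(\|\bar\theta-\theta_k\|-\alpha/2)_+\leq\|\bar\theta-\theta_k\|^2/(2\alpha)$. Hence $\|\E_k\zeta_k\|\leq v/(2\alpha)+v/\alpha$, and (\ref{moments}) follows.

Let $Y_k$ be one sixth of the summand in (\ref{conc}). Then $|Y_k|\leq\|\zeta_k\|/(2\alpha)\leq1$, and both $\E_kY_k$ and $\E_kY_k^2$ are at most $v/\alpha^2$. Since $e^y\leq1+y+y^2$ for $|y|\leq1$, the process $\exp\sum_k(Y_k-2v/\alpha^2)$ is a supermartingale. Ville's maximal inequality gives (\ref{conc}).
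\end{IEEEproof}

The next lemma shows that an analytic function which is close to a convex function in value has derivatives that can be used in a convexity inequality. No closeness of derivatives is required.

\begin{lemma}\label{le:poly}
Let $0<s_0\leq1$ and $\omega_0\geq1/T$. Let $\varphi$ be analytic on the complex disc $|s|<2s_0$ and real on the real axis, with $|\varphi|\lesssim1$. Let $\psi$ be convex on $[0,1]$, with $|\varphi-\psi|\lesssim\omega_0$ on $[0,s_0]$. Then, for some constants $c,C>0$,
\[
\psi(1)-\psi(0)-\varphi'(0)\geq\frac{cs_0}{L^4}|\varphi''(0)|-\frac{CL^4}{s_0}\omega_0 .
\]
\end{lemma}

\begin{IEEEproof}
Let $\ell=2+\lceil\log_2T\rceil\lesssim L$, and let $p$ be the Taylor polynomial of degree $\ell$ at $0$ of $x\mapsto\varphi(s_0x)-\varphi(0)-\varphi'(0)s_0x$. Put
\[
G(x)=\psi(s_0x)-\psi(0)-\varphi'(0)s_0x,\qquad 0\leq x\leq1/s_0 .
\]
By Cauchy's estimates, the Taylor remainder on $[0,1]$ is $\lesssim2^{-\ell}\leq\omega_0$. Hence $|p-G|\leq\omega_1$ on $[0,1]$ for some $\omega_1\lesssim\omega_0$.

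Let $N=\max_{[0,1]}|p|$ and $x_0=1/(4\ell^4)$. Markov's inequality for polynomials \cite{DL} states that $\max_{[0,1]}|p'|\leq2\ell^2\max_{[0,1]}|p|$ for every polynomial of degree at most $\ell$. Applying it twice gives $|p''|\leq N/x_0$ on $[0,1]$. Since $p(0)=p'(0)=0$, we have $|p|\leq Nx_0/2$ on $[0,x_0]$.

The function $G$ is convex and $G(0)=0$, so $G(x)/x$ is nondecreasing. Therefore
\[
-N/2-\omega_1/x_0\leq G(x)\leq G(1)_+\qquad(x_0\leq x\leq1).
\]
Together with the bound on $[0,x_0]$, this gives $N\leq\max\{G(1)_+,\,N/2+\omega_1/x_0\}+\omega_1$. Thus $N\leq G(1)_++4\omega_1/x_0$. If $G(1)<0$, then $N\leq4\omega_1/x_0$ and $G(1)\geq-N-\omega_1$. For either sign of $G(1)$, we conclude that $G(1)\geq N-9\omega_1/x_0$.

Finally, $N\geq x_0|p''(0)|=x_0s_0^2|\varphi''(0)|$ and $\psi(1)-\psi(0)-\varphi'(0)=G(1/s_0)\geq G(1)/s_0$.
\end{IEEEproof}

We now prove the inequality that determines the exponent. For a large constant $C_4$, put
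\[
\omega_0=H(\sqrt m\gamma)^\epsilon+1/T,\qquad \omega=C_4\kappa\omega_0 .
\]

\begin{lemma}\label{le:key}
Let $f=F_k$ and $(d,g,Q)=\theta(f)$ for an expert with state $(\mu,M)$. Let $u\in\Omega$, and suppose that $w=M^{1/2}(\mu-u)$ satisfies $\|w\|\leq\rho$. Then
\begin{equation}\label{key}
f(\mu)-f(u)+\frac3\kappa|w^\top Qw|\leq\langle g,w\rangle+2\tr(JQ)+\omega .
\end{equation}
Moreover, $\Lambda=\tr(JQ)+\omega$ is nonnegative, and
\begin{equation}\label{self}
g^\top(I-J)g+\|Q\|^2\lesssim\rho\Lambda+\rho^3\gamma^2 .
\end{equation}
\end{lemma}

\begin{IEEEproof}
Define $\widehat f(x)=\inf_{y\in\Omega_{1/2}}\{f(y)+4\|x-y\|\}-f(\mu)$. This function is convex and $4$-Lipschitz on $\R^m$, and it equals $f^\circ$ on $\Omega_{1/2}$. For real $x,y$ and for $z\in\{0,\frac12,1\}$, let
\begin{align*}
\chi(x,y)&=\sum_{j=1}^q\nu_j\,\E f^\circ\big(\mu+x(u-\mu)+(1-y)S^{1/2}Z+j\gamma Z'\big),\qquad \varphi_z(s)=\chi(zs,s),\\
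\psi_z(s)&=\E\widehat f\big(\mu+zs(u-\mu)+(1-s)S^{1/2}Z\big).
\end{align*}
Each $\psi_z$ is convex. We check the other hypotheses of Lemma \ref{le:poly} with $s_0=1/(16\rho)$.

\emph{Step 1: closeness.} By Gaussian concentration, the event $\{\|Z\|\leq R,\|Z'\|\leq R\}$ fails with probability at most $2T^{-4}$. On this event, all arguments in the definitions of $\varphi_z(s)$ and $\psi_z(s)$, $s\in[0,1]$, lie in $\Omega_{1/2}$, because $(q+1)rR=1/2$. The values of $f^\circ$ and $\widehat f$ at these arguments have fourth moments $\lesssim1$. Their restrictions to the failure event therefore have $L^2$ norms $\lesssim1/T$.

The $q$-th finite difference annihilates polynomials of degree less than $q$, and $\sum_j\nu_j=1$. By Assumption \ref{as3},
\[
\Big|\sum_{j=1}^q\nu_jf(x+j\gamma Z')-f(x)\Big|\lesssim H\|\gamma Z'\|^\epsilon
\]
whenever all these points lie in $\Omega_1$. Taking expectations gives $|\varphi_z-\psi_z|\lesssim\omega_0$ on $[0,1]$.

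\emph{Step 2: analyticity.} Consider the $j$-th term of $\varphi_z(s)$. Work in an eigenbasis of $M$, and write the argument of $f^\circ$ as $\mu+\Sigma_j^{1/2}y$. Then $y$ has the density
\[
\prod_{l=1}^m(2\pi\varsigma_l)^{-1/2}\exp\Big(-\frac{(y_l-sb_l)^2}{2\varsigma_l}\Big),\qquad \varsigma_l=1+t_l(s^2-2s),
\]
where $t_l\in[0,1]$ are the eigenvalues of $S\Sigma_j^{-1}$, and $b=-zN_jw$ has norm at most $\rho$. This expression is analytic for complex $|s|<1/(8\rho)$, and there $|1/\varsigma_l-1|\leq1/(2\rho)$. Consequently
\[
\operatorname{Re}\frac{(y_l-sb_l)^2}{\varsigma_l}\geq\Big(1-\frac1{2\rho}\Big)(y_l-b_l\operatorname{Re}s)^2-\Big(1+\frac1{2\rho}\Big)(b_l\operatorname{Im}s)^2 .
\]
The integral of the modulus of the density is thus at most $e\,(1+\frac1{2\rho})^{m/2}(1-\frac1{2\rho})^{-m/2}$, which is $\lesssim1$ because $\rho\geq m$. The same estimate gives an integrable majorant. Since $|f^\circ|\leq2$, the function $\varphi_z$ is analytic on the disc, and $|\varphi_z|\lesssim1$ there.

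\emph{Step 3: three rays.} Differentiating the Gaussian density and comparing with (\ref{theta}) gives, at $(0,0)$,
\[
\chi_x=-\langle g,w\rangle,\qquad \chi_y=-\tr(JQ),\qquad \chi_{xx}=w^\top Qw .
\]
For $\chi_y$, we used that the covariance has derivative $-2S$ and that $M^{1/2}SM^{1/2}=J$. The number $\Gamma=\psi_z(0)$ does not depend on $z$, and $\Gamma\geq0$ by Jensen's inequality. By convexity, $\psi_z(1)\leq z(f(u)-f(\mu))$. For large $C_1$ and $C_4$, Lemma \ref{le:poly} yields
\begin{equation}\label{ray}
z\big(f(u)-f(\mu)+\langle g,w\rangle\big)+\tr(JQ)-\Gamma\geq\frac{12}\kappa|\varphi_z''(0)|-\frac\omega2 .
\end{equation}
Since $\varphi_z''(0)=z^2\chi_{xx}+2z\chi_{xy}+\chi_{yy}$, we have
\[
\tfrac12\varphi_0''(0)-\varphi_{1/2}''(0)+\tfrac12\varphi_1''(0)=\tfrac14w^\top Qw .
\]
Adding (\ref{ray}) for $z=0,\frac12,1$ with the weights $\frac12,1,\frac12$ proves (\ref{key}). The case $z=0$ alone gives $\Lambda\geq\Gamma+1/T$.

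\emph{Step 4: proof of (\ref{self}).} Let $\widehat g,\widehat Q$ be given by (\ref{theta}) with $\widehat f$ in place of $f^\circ$. By (\ref{bessel}) and the tail estimate in Step 1, they differ from $g,Q$ by $\lesssim1/T$. Gaussian integration by parts gives $M^{1/2}\widehat g=\sum_j\nu_j\E\nabla\widehat f(X_j)$, which has norm $\lesssim1$. Hence $g^\top(I-J)g=\|\gamma M^{1/2}g\|^2\lesssim\gamma^2+T^{-2}$.

Subtract from $\widehat f$ a supporting affine function at $\mu$, and call the result $\bar f$. This does not change $\widehat Q$. The function $\bar f$ is nonnegative, $8$-Lipschitz, and zero at $\mu$, and $\E\bar f(X_j)\leq\Gamma+8q\gamma\sqrt m$. We use $\|ZZ^\top-I\|\leq2R^2\lesssim\rho$ on $\{\|Z\|\leq R\}$ and (\ref{bessel}) on its complement. This gives
\[
\|Q\|\lesssim\rho(\Gamma+\gamma\sqrt m)+1/T\lesssim\rho\Lambda+\rho^{3/2}\gamma .
\]
If the first term on the right is the larger one, then $\|Q\|^2\lesssim\|Q\|\lesssim\rho\Lambda$. Otherwise $\|Q\|^2\lesssim\rho^3\gamma^2$.
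\end{IEEEproof}

Fix deterministic comparators $u_1,\dots,u_K\in\Omega$. For an expert with state $(\mu_k,M_k)$ in epoch $k$, define the nonnegative gaps
\[
a_k=F_k(x_k)-\min_\Omega F_k,\qquad b_k=F_k(\mu_k)-\min_\Omega F_k,\qquad c_k=F_k(u_k)-\min_\Omega F_k .
\]
We analyze the Newton step with the potential
\[
\Phi(\mu,M;u)=\tfrac12\|\mu-u\|_M^2+\kappa\Psi(M),\qquad \Psi(M)=\tr(\gamma^2M)-\ln\det(\gamma^2M)-m\geq0 .
\]

\begin{lemma}\label{le:step}
If $\|\mu_k-u_k\|_{M_k}\leq\rho$, then there is $p_k$, determined before epoch $k$ and with $\|p_k\|\leq1$, such that
\begin{align*}
\Phi(\mu_{k+1},M_{k+1};u_k)-\Phi(\mu_k,M_k;u_k)
\leq{}&-\eta\Big(b_k-c_k-\frac C\alpha(b_k+c_k+\rho^2\gamma^2)-3\omega\Big)\\
&+C\Big(\frac{\langle p_k,\zeta_k\rangle}\alpha+\frac{\|\zeta_k\|^2}{\alpha^2}\Big).
\end{align*}
\end{lemma}

\begin{IEEEproof}
We drop the index $k$. First, replacing $M'$ by $M^+$ does not increase $\Phi(\mu^+,\cdot\,;u)$. Indeed, with the eigenvectors fixed, the derivative of $\Phi$ with respect to an eigenvalue $x$ is $\beta^2/2+\kappa(\gamma^2-1/x)$, where $\beta$ is a coordinate of $\mu^+-u$. This is nonnegative for $x\geq\gamma^{-2}$. It is nonpositive for $x\leq r^{-2}$, because $\kappa(r^2-\gamma^2)\geq\frac34\kappa r^2\geq B^2/2$ for large $C_2$.

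The point $\mu^+$ is the projection of $\mu-\eta(M')^{-1}M^{1/2}\widetilde g$ onto $\Omega$ in the norm $\|\cdot\|_{M'}$. With $w=M^{1/2}(\mu-u)$ and $\|E\|\leq1/2$, we get
\[
\tfrac12\|\mu^+-u\|_{M'}^2\leq\tfrac12\|w\|^2+\tfrac12w^\top Ew-\eta\langle\widetilde g,w\rangle+\eta^2\|\widetilde g\|^2 .
\]
The inequality $-\ln(1+x)\leq-x+x^2$ for $|x|\leq1/2$ gives $\Psi(M')-\Psi(M)\leq-\tr(JE)+\|E\|^2$. Since $\kappa\geq18$ and $\eta\|\widetilde g\|\leq1$, we also have $\kappa\|E\|^2\leq\eta^2(\|\widetilde Q\|^2+\|\widetilde g\|^2)$. Substituting (\ref{upM}), the increase of $\Phi$ is at most $\eta\mathcal L(\widetilde\theta)+\eta^2\mathcal Q(\widetilde\theta)$, where
\[
\mathcal L(d,g,Q)=-\langle g,w\rangle+\frac3{2\kappa}w^\top Qw-3\tr(JQ),\qquad
\mathcal Q(d,g,Q)=\frac{\langle g,w\rangle^2}\kappa+2g^\top(I-J)g+\|Q\|^2 .
\]
The linear form $\mathcal L$ and the positive semidefinite form $\mathcal Q$ have operator norms $\lesssim\rho$, since $\|w\|\leq\rho\leq\kappa$. They are determined before the epoch. As $\eta\rho=1/\alpha$, it follows that, for a suitable $p$,
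\begin{equation}\label{split}
\eta\mathcal L(\widetilde\theta)+\eta^2\mathcal Q(\widetilde\theta)\leq\eta\mathcal L(\theta)+2\eta^2\mathcal Q(\theta)+C\big(\langle p,\zeta\rangle/\alpha+\|\zeta\|^2/\alpha^2\big).
\end{equation}

Let $\Delta=\langle g,w\rangle+2\tr(JQ)+\omega-(b-c)$. By (\ref{key}), $\Delta\geq3|w^\top Qw|/\kappa\geq0$. Hence
\[
\mathcal L(\theta)\leq-(b-c)-\Delta/2-\Lambda+2\omega .
\]
Next, $\|g\|\lesssim1$ and $\|w\|\leq\kappa$ give $\langle g,w\rangle^2/\kappa\lesssim|\langle g,w\rangle|\leq\Delta+2\Lambda+\omega+b+c$. Together with (\ref{self}), this shows that
\[
2\eta\mathcal Q(\theta)\leq\frac C\alpha\big(\Delta+\Lambda+\omega+b+c+\rho^2\gamma^2\big).
\]
For large $C_3$ we have $C/\alpha\leq1/2$. The terms in $\Delta$ and $\Lambda$ then have nonpositive total coefficients in (\ref{split}), and the claim follows.
\end{IEEEproof}

From now on, fix $\gamma$ and $\alpha$. Call an interval of epochs \emph{calm} if the path length of $(u_k)$ inside it is at most $\gamma$. For large constants $C_5,C_6$, put
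\[
\vartheta=C_5/\alpha,\qquad V=\rho v+\rho^2\gamma^2,\qquad \Pi=C_6\kappa mL,\qquad \Pi'=3\Pi\log_2T .
\]
Since $\kappa mL^2=(C_1/C_2)\rho^2$, we can choose $C_2$ and $C_3$ so that
\begin{equation}\label{room}
\Pi+\Pi'\leq\rho^2/8,\qquad \vartheta\leq1/4 .
\end{equation}
For the expert $(\cI,\gamma,\alpha)$ and $k\in\cI$, define
\[
\mathcal X_k=a_k-b_k-\vartheta(a_k+b_k+V),\qquad \mathcal Y_k=b_k-c_k-\vartheta(b_k+c_k+V)-3\omega .
\]
On a calm interval, an expert either tracks the comparator or, at some point, is far ahead of it.

\begin{lemma}\label{le:expert}
With probability at least $1-\delta/8$, at least one of the following holds for each calm dyadic interval $\cI\subseteq\{1,\dots,K\}$:

1) $\eta\sum_{k\in\cI}\mathcal Y_k\leq\Pi$;

2) $\eta\sum_{k\in\cI'}\mathcal Y_k<-\Pi'$ for some prefix $\cI'$ of $\cI$.
\end{lemma}

\begin{IEEEproof}
Take $p_k$ from Lemma \ref{le:step}, and set $p_k=0$ when the hypothesis of that lemma fails. There are at most $2T$ dyadic intervals, so (\ref{conc}) holds for all of them with probability at least $1-\delta/8$. Work on this event, and suppose that 2) fails for a calm $\cI$. We show by induction that $\|\mu_k-u_k\|_{M_k}\leq\rho$ throughout $\cI$.

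The initial potential is at most $B^2/(2r^2)+2\kappa m\ln(4T)\leq\Pi/2$. By (\ref{room}), the claim holds in the first epoch. Suppose that it holds up to epoch $k$. For $l\leq k$, changing the comparator from $u_{l-1}$ to $u_l$ raises $\Phi(\mu_l,M_l;\cdot)$ by at most
\[
\|\mu_l-u_l\|_{M_l}\|u_l-u_{l-1}\|_{M_l}\leq\rho\|u_l-u_{l-1}\|/\gamma .
\]
Inside $\cI$, these increments sum to at most $\rho$. Now sum Lemma \ref{le:step}, apply (\ref{conc}), and note that $v/\alpha^2=\eta\rho v/\alpha$. This gives
\begin{equation}\label{tele}
0\leq\Phi(\mu_{k+1},M_{k+1};u_k)\leq\Pi-\eta\sum_{l\in\cI,\,l\leq k}\mathcal Y_l\leq\Pi+\Pi'\leq\rho^2/8 .
\end{equation}
If $k+1\in\cI$, then $\|\mu_{k+1}-u_{k+1}\|_{M_{k+1}}\leq\rho/2+1\leq\rho$, which completes the induction. At the last epoch of $\cI$, the first two inequalities in (\ref{tele}) give 1).
\end{IEEEproof}

The last lemma compares the decision of the network with each expert.

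\begin{lemma}\label{le:master}
With probability at least $1-3\delta/8$, we have $\eta\sum_{k\in\cI'}\mathcal X_k\leq\Pi$ for every dyadic $\cI\subseteq\{1,\dots,K\}$ and every prefix $\cI'$ of $\cI$.
\end{lemma}

\begin{IEEEproof}
For any active expert, $d=F_k(x_k)-F_k(\mu)$, and $|\eta d|,|\eta\widetilde d|\leq1/2$. We use $e^{x-x^2}\leq1+x$ for $|x|\leq1/2$. By (\ref{upW}) and (\ref{moments}),
\[
\E_kW^+\leq W(1+\eta d+2\eta v/\alpha)e^{-4\eta v/\alpha}\leq W(1+\eta d).
\]
Jensen's inequality and the definition of $x_k$ give $\sum_{e\in\mathcal A_k}W_e\eta_ed_e\leq0$. Inactive weights do not change, so the total weight of all experts is a nonnegative supermartingale. Its initial value is $\lesssim TL^2$. By Ville's inequality, with probability at least $1-\delta/4$, every weight satisfies $\ln W\lesssim L$ at all times.

For the expert $(\cI,\gamma,\alpha)$, we have $d_k=a_k-b_k\in[-2,2]$, so $\widetilde d_k^{\,2}\leq4(a_k+b_k)+2\|\zeta_k\|^2$. Expanding $\ln W$, with $p=(-\frac12,0,0)$, gives
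\[
\eta\sum_{k\in\cI'}(a_k-b_k)\leq CL+\sum_{k\in\cI'}\Big[4\eta^2(a_k+b_k)+\frac{4\eta v}\alpha+\frac2\rho\Big(\frac{\langle p,\zeta_k\rangle}\alpha+\frac{\|\zeta_k\|^2}{\alpha^2}\Big)\Big].
\]
Apply (\ref{conc}) to all dyadic intervals, at a cost of $\delta/8$ in probability. Since $\eta\leq1/\alpha$ and $v\leq V$, the claim follows for large $C_5$ and $C_6$.
\end{IEEEproof}

We can now assemble the upper bound.

\textbf{Proof of Theorem \ref{th1}.}
The sum of $\sum_tf^t(u(t))$ and the right side of (\ref{main}) is a deterministic continuous function of $(u,h)$ on a compact set. It suffices to prove (\ref{main}) at its minimizer, so we may fix $u$ and $h$. Take $\gamma\in(rh/4,rh/2]$ from the grid. Then $\sqrt m\gamma\leq h$ and $1/\gamma\lesssim\sqrt{mL}/h$. A deterministic $\alpha$ is chosen below.

For each copy, let $u_k$ be the value of $u$ in the first round of its $k$-th epoch. This sequence has path length at most $P$. With probability at least $1-\delta$, Lemmas \ref{le:expert} and \ref{le:master} hold for both copies. Consider one copy, and put
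\[
\mathcal Z_k=\mathcal X_k+\frac{1+\vartheta}{1-\vartheta}\mathcal Y_k
=(1-\vartheta)a_k-\frac{(1+\vartheta)^2c_k+2\vartheta V+3(1+\vartheta)\omega}{1-\vartheta}.
\]
The gap $b_k$ has cancelled, so $\mathcal Z_k$ does not depend on the interval of the expert.

We claim that $\eta\sum_{k\in\cI}\mathcal Z_k\leq3\Pi$ for every calm dyadic $\cI$, and argue by induction on $|\cI|$. Note that $1\leq\frac{1+\vartheta}{1-\vartheta}\leq2$. In case 1) of Lemma \ref{le:expert}, the claim follows from Lemma \ref{le:master}. In case 2), the prefix $\cI'$ contributes at most $\Pi-\Pi'$. The set $\cI\setminus\cI'$ is a disjoint union of at most $\log_2|\cI|$ shorter calm dyadic intervals. By induction, they contribute at most $3\Pi\log_2T=\Pi'$. This proves the claim.

A greedy partition divides $\{1,\dots,K\}$ into at most $1+P/\gamma$ calm intervals. Each is a disjoint union of $\lesssim L$ dyadic ones. Since $L\Pi\lesssim\rho^2$, we get $\sum_k\mathcal Z_k\lesssim\rho^3\alpha(1+P/\gamma)$. The formula for $\mathcal Z_k$ then gives
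\begin{equation}\label{epochs}
\sum_{k=1}^K(a_k-c_k)\lesssim\rho^3\alpha\Big(1+\frac P\gamma\Big)+\frac1\alpha\Big(\sum_{k=1}^Kc_k+KV\Big)+K\omega .
\end{equation}

Replacing $u(t)$ by $u_k$ within the epochs changes the total comparator loss by at most $2\tau P$. Also, $\min_\Omega F_k$ is at least the epoch average of $\min_\Omega f^t$, so $\tau\sum_kc_k\leq D+2\tau P$. An incomplete epoch costs at most $2\tau$, and $V\lesssim\rho^3(\sigma^2/(n\tau)+h^2)$. Multiplying (\ref{epochs}) by $\tau$ and adding the two copies yields
\[
\mathcal R_i(u)\lesssim\rho^3\Big(\alpha\Theta_1+\frac{\Theta_2}\alpha\Big)+T\omega,\qquad
\Theta_1=\tau\Big(1+\frac P\gamma\Big),\qquad \Theta_2=D+\frac{\sigma^2T}{n\tau}+h^2T .
\]
Let $\alpha^*=\sqrt{\Theta_2/\Theta_1}$. If $\alpha^*\leq T$, the grid contains an $\alpha$ with $\alpha^*/2\leq\alpha\leq\max\{\alpha^*,2C_3\}$, and we use it. If $\alpha^*>T$, then $\mathcal R_i(u)\leq2T\leq2\sqrt{\Theta_1\Theta_2}$. In both cases,
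\[
\mathcal R_i(u)\lesssim\rho^3\big(\sqrt{\Theta_1\Theta_2}+\Theta_1\big)+T\omega .
\]
Finally, $\rho^3\lesssim m^3L^{18}$, $\Theta_1\lesssim\sqrt{mL}\,\tau(1+P/h)$ and $T\omega\lesssim\kappa(HTh^\epsilon+1)$. This proves (\ref{main}). \hfill$\blacksquare$

\textbf{Proof of Corollary \ref{co1}.}
Take $u=x^*$, so that $D=0$ and $P=\Xi_T$. Let
\[
h_0=\max\Big\{\frac1T,\Big(\frac{\sigma^2\Xi_T}{nT}\Big)^{\frac1{2\epsilon+1}}\Big\},\qquad h=\max\Big\{h_0,\sqrt{\frac{\tau\Xi_T}T}\Big\}.
\]
If $h>1$, the bracket in (\ref{rate}) exceeds $T$, and there is nothing to prove. Otherwise, (\ref{rate}) follows from (\ref{main}) and the inequalities
\[
h\geq h_0,\quad h^2(1+\Xi_T/h)\leq1+\Xi_T,\quad \tau(1+\Xi_T/h)\leq\sqrt{\tau T}+\sqrt{\tau T\Xi_T},\quad Th^\epsilon\leq Th_0^\epsilon+\sqrt{\tau T\Xi_T}.
\]
If $(1+\Xi_T)/T$ is small enough, then $h_0\leq1$, $\tau h_0^2\leq\sigma^2/n$ and $\tau^2(1+\Xi_T/h_0)\leq\sigma^2T/n$. With $h=h_0$, every term of (\ref{main}) that contains $\tau$ is then dominated by the noise term. For a general $u$, use $D\leq2T$ and repeat the first computation with $\sigma^2/n+2\tau$ in place of $\sigma^2/n$. \hfill$\blacksquare$

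\section{A worst-case example}

Consider $n$ sensors that track a target which jumps between two nearby positions. We choose the loss so that the two positions are hard to distinguish from any probe. The division into independent blocks is a standard device for nonstationary lower bounds \cite{BGZ}.

\textbf{Proof of Theorem \ref{th2}.}
Let $\phi(y)=\sqrt{1+\|y\|^2}-1$, which is strictly convex and $1$-Lipschitz. Along any line it has the form $\sqrt{b^2+s^2}-1$ with $b\geq1$. Its directional derivatives of each positive order are therefore bounded, uniformly in $m$. Let $\ell=\lceil\epsilon\rceil-1$. The Taylor remainder of degree $\ell$ at distance $x$ is at most $C_\epsilon x^{\ell+1}$, and also at most $C_\epsilon x^\ell$ if $\ell\geq1$. Hence it is at most $C_\epsilon x^\epsilon$.

Let $e_1$ be a unit vector. For $h\in(0,1]$ and $c_0=\min\{1/3,H/C_\epsilon\}$, define
\[
f_\pm(x)=c_0h^\epsilon\phi(x/h\mp e_1).
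\]
These functions satisfy Assumptions \ref{as2} and \ref{as3}, and their unique minimizers are $\pm he_1$. Since $\phi$ is $1$-Lipschitz, even and convex, for all $x\in\R^m$,
\begin{equation}\label{two}
|f_+(x)-f_-(x)|\leq2c_0h^\epsilon,\qquad f_+(x)+f_-(x)\geq2(\sqrt2-1)c_0h^\epsilon .
\end{equation}

Put $\bar\sigma^2=\sigma^2/(np)$, and divide time into blocks of $N=\lceil\bar\sigma^2h^{-2\epsilon}\rceil$ rounds. In each block, give all agents $f_+$ or $f_-$ according to an independent fair sign. Fix a round $t$ and condition on the signs of the other blocks. Before $x_1(t)$ is chosen, at most $(N-1)np$ values from the current block have been observed. By the chain rule and (\ref{two}), the relative entropy between the laws of the history under the two signs is at most
\[
(N-1)np\,\frac{(2c_0h^\epsilon)^2}{2\sigma^2}\leq\frac29 .
\]
By Pinsker's inequality, their total variation distance is at most $1/3$. Both functions have minimum $0$, so the second part of (\ref{two}) shows that the expected regret in round $t$ is at least
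\[
\tfrac12\cdot\tfrac23\cdot2(\sqrt2-1)c_0h^\epsilon\geq c_0h^\epsilon/4 .
\]
Hence some deterministic choice of signs gives $\E[\mathcal R_1^d(T)]\geq c_0Th^\epsilon/4$.

Every choice of signs satisfies $\Xi_T\leq2hT/N\leq2Th^{2\epsilon+1}/\bar\sigma^2$. For $\Xi>0$, the value $h=\min\{1,(\bar\sigma^2\Xi/(2T))^{1/(2\epsilon+1)}\}$ is therefore admissible. The value given by $h^\epsilon=\min\{1,\bar\sigma/\sqrt T\}$ is always admissible, because then $N\geq T$ and $\Xi_T=0$. The larger of the two resulting bounds proves the theorem. \hfill$\blacksquare$

\section{Conclusions}

We have shown that the optimal exponent for tracking the minimizer of an $\epsilon$-H\"older convex objective from noisy function values is $\epsilon/(2\epsilon+1)$. A distributed Newton algorithm with a signed Gaussian kernel attains it with high probability, without knowing the path length. For slowly moving minimizers, a time-varying network under adverse noises of non-zero mean matches a central processor under Gaussian noises, up to logarithms and a polynomial in the dimension. These factors are large in our analysis, and the algorithm has not been tested numerically. The optimal dependence on the dimension, and the rate when the probes must stay inside $\Omega$, are not determined here.

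\end{document}
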